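\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Hsh}{\mathcal{H}_0^{\mathrm{sh}}}

\title{Near-Minimax Inference About Missing Effect Modifiers\\ Under Symmetric Convex Effect Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A difference between treatment arms' outcome variances shows that a treatment's effect is heterogeneous. Attributing it to effect modifiers that are missing from the data is harder: one must first remove the conditional average treatment effect (CATE), which may be too complex to learn. We determine how accurately this can be done in randomized trials with bounded outcomes and independent treatment assignments. We condition on the covariates, assume that the CATE lies in a known symmetric convex class, and leave the outcomes otherwise unrestricted. For every such class and every configuration of covariates, we obtain the minimax error for any weighted average of the residual variance differences, up to a factor of order $\log^3 n$. The error is governed by a relaxed form of hereditary discrepancy, a quantity from combinatorics. When the prognostic function is no harder for the class to fit than random noise, a finite-sample test requiring one convex program attains the detection boundary up to a constant factor. Both procedures rest on an exact identity: one random bit per patient turns the variance contrast into an ordinary subgroup effect. The estimator extends to observational studies without unmeasured confounding, where it is double robust.
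\end{abstract}

\section{Introduction}

Investigators who suspect that patients respond differently to a treatment face a practical question. Do the recorded covariates account for the differences, or should further biomarkers be sought? Inference about the conditional average treatment effect (CATE) cannot answer it, since the CATE describes only the variation that recorded covariates explain.

\citet{boileau} developed double robust inference for contrasts of the potential outcomes' variances, which they call differential variance estimands, and used it to re-analyze trials of temperature management after cardiac arrest. These contrasts detect heterogeneity without access to effect modifiers. They respond to measured and unmeasured modifiers alike, however. Attributing a nonzero contrast to missing modifiers requires knowledge of the CATE, and a nonsignificant CATE analysis does not establish that it is constant. \citet{boileau} proposed the contrast of the \emph{residual} variances as a target for future work, and anticipated that its estimators would lack the robustness of their own.

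Inference about this target needs some restriction on the CATE, because an arbitrary function of a continuous covariate can imitate a hidden modifier. A credible restriction, on the other hand, may leave the CATE too complex to be estimated at the trial's sample size. The prognostic function, which relates the covariates to the overall level of the outcome, may be more complex still. To our knowledge, no general theory says what can be learned about missing modifiers in these circumstances.

We provide such a theory for randomized controlled trials (RCTs) with bounded outcomes and independent assignments, conditionally on the covariates. The CATE may belong to any known symmetric convex class. Linear models of any dimension, smoothness classes, kernel balls, and signed convex combinations of trees are examples.

Our main result, Theorem~\ref{thm:minimax}, gives the minimax error of the residual contrast for each class and each configuration of covariates, up to a factor of order $\log^3 n$ and with no assumption on the prognostic function. The answer is combinatorial. Missing modifiers can be detected when there is a subgroup such that the CATE model fits \emph{no} pattern of effects of the relevant size confined to that subgroup. If there is no such subgroup, then, up to logarithmic factors, some prognostic function hides them from every test (Theorem~\ref{thm:detect}). When the prognostic function is no harder to fit than noise, the criterion is instead that the model fail to fit a \emph{random} pattern of effects. We then obtain the detection boundary up to a constant factor (Theorem~\ref{thm:benign}). The two boundaries can differ by a power of $n$.

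Section~\ref{sec:problem} defines the estimands and shows that they are subgroup effects for a modifier that the analyst can generate. Section~\ref{sec:inference} presents the estimators, tests, and lower bounds. Section~\ref{sec:examples} evaluates the rates for two classes, and Section~\ref{sec:discussion} discusses earlier work and limitations. Proofs are in the appendix.

\section{Problem Formulation}\label{sec:problem}

\subsection{Residual Differential Variance Estimands}

Patient $i=1,\dots,n$ has covariates $W_i$, treatment $A_i\in\{0,1\}$, potential outcomes $Y_i^{(0)},Y_i^{(1)}\in[-1,1]$, and observed outcome $Y_i=Y_i^{(A_i)}$. All probabilities are conditional on $W_1,\dots,W_n$. Patients are independent, and $A_i$ is independent of the potential outcomes. The propensity scores $g_i=\mathbb{P}[A_i=1]$ lie in $[\kappa,1-\kappa]$ for some $\kappa\in(0,1/2]$. They are known, as in an RCT, except in Corollary~\ref{cor:dr}. Write
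\[
T_i=Y_i^{(1)}-Y_i^{(0)},\qquad S_i=Y_i^{(1)}+Y_i^{(0)},\qquad \tau_i=\E[T_i],\qquad s_i=\E[S_i].
\]
The vectors $\tau$ and $s$ hold the values of the CATE and of the prognostic function. The \emph{residual differential variance} of patient $i$ is
\[
\Delta_i=\V[Y_i^{(1)}]-\V[Y_i^{(0)}]=\Cov(S_i,T_i).
\]
If $\Delta_i\ne0$, the individual effect $T_i$ is not determined by the covariates. Like \citet{boileau}, we describe this as a missing effect modifier.

Our estimands are the sums $\ip{v}{\Delta}=\sum_iv_i\Delta_i$ for fixed $v\in\R^n$. With $v=\one/n$, where $\one=(1,\dots,1)$, we obtain the sample version of the residual contrast proposed by \citet{boileau}. Under independent and identically distributed sampling, it differs from the population version by at most $n^{-1/2}$ in root mean square. Other weights give subgroup averages and their differences.

An \emph{effect model} is a nonempty closed convex set $K\subseteq\R^n$ with $K=-K$. A symmetric convex class of CATE functions yields one by evaluation at $W_1,\dots,W_n$ and closure. The statistical model $\mathcal{M}$ contains every data-generating process (DGP) described above for which $\tau\in K$. The distributions of the potential outcomes may otherwise vary freely between patients, as they do in a nonparametric model with distinct covariate values. Fixed potential outcomes are allowed.

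We consider three hypotheses within $\mathcal{M}$:
\[
\Hsh:\ T=\tau\ \text{a.s.},\qquad
\mathcal{H}_0:\ \Delta=0,\qquad
\mathcal{H}_1(\rho):\ \rho_i\Delta_i\ge\rho_i^2\ \text{for all } i.
\]
The sharp hypothesis $\Hsh$ states that no modifier is missing, and it implies $\mathcal{H}_0$. The alternative is indexed by a \emph{profile} $\rho\in[-1,1]^n$. Wherever $\rho_i\neq0$, it requires $\Delta_i$ to have the sign of $\rho_i$ and at least its magnitude. Our tests are valid under all of $\mathcal{H}_0$, while our lower bounds apply to any test valid under $\Hsh$.

\subsection{Identification Through a Synthetic Effect Modifier}

Let $\pi_i=A_ig_i+(1-A_i)(1-g_i)$, and define
\begin{equation}\label{eq:ipw}
\hat T_i=\frac{(2A_i-1)Y_i}{\pi_i},\qquad \hat S_i=\frac{Y_i}{\pi_i},\qquad \hat H_i=\frac{(2A_i-1)Y_i^2}{\pi_i}.
\end{equation}
Given the potential outcomes, these have means $T_i$, $S_i$, and $S_iT_i$. Fix $0<\delta\le\kappa/6$. After observing the data, draw independent signs $B_i\in\{-1,1\}$ with means $\delta\hat S_i$, and set
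\begin{equation}\label{eq:Z}
Z_i=\frac{\hat T_i+\delta B_i\hat H_i}{1+\delta B_i\hat S_i}.
\end{equation}

\begin{theorem}\label{thm:synthetic}
\textbf{Synthetic Effect Modifier:}
\begin{enumerate}
\item We have $|Z_i|\le2/\kappa$, $\E[B_i\mid Y_i^{(0)},Y_i^{(1)}]=\delta S_i$, and $\E[Z_i\mid B_i,Y_i^{(0)},Y_i^{(1)}]=T_i$. Hence, for $b\in\{-1,1\}$,
\[
\E[Z_i\mid B_i=b]=\E[T_i\mid B_i=b]=\tau_i+\frac{\delta b}{1+\delta bs_i}\,\Delta_i .
\]
\item Suppose that a patient belongs to a subgroup with probability $q(Y^{(0)},Y^{(1)})$. Suppose also that the two marginal distributions determine the subgroup's size $\E[q]$ and total effect $\E[qT]$, over all joint distributions on $[-1,1]^2$. Then $q$ is an affine function of $Y^{(0)}+Y^{(1)}$.
\end{enumerate}
\end{theorem}

Conditioning on a variable generated from the outcome ordinarily destroys a causal interpretation. Here $Z_i$ remains unbiased for the individual effect given $B_i$, so $B_i$ can be analyzed like a baseline covariate. It modifies the effect exactly when $\Delta_i\ne0$. The second statement gives the variance a special place among distributional contrasts: no other subgroup defined by the potential outcomes has an identified size and effect without further assumptions.

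\section{Inference in a Convex Effect Model}\label{sec:inference}

Throughout, $\|\cdot\|$ is the Euclidean norm, $x\circ y$ is the entrywise product, $\R^I$ is the set of vectors vanishing outside $I\subseteq\{1,\dots,n\}$, and $\ell_n=\log(en)$. Positive constants $c$ and $C$ may change between appearances. Unless stated otherwise, they depend at most on $\kappa$.

\subsection{The Discrepancy of an Effect Model}

Let $\|y\|_K=\inf\{t>0:y\in tK\}\in[0,\infty]$. We measure how poorly the effect model fits a vector $x$ by the penalized least squares criterion
\begin{equation}\label{eq:N}
N(x)^2=\min_y\left\{\|x-y\|^2+\|y\|_K^2\right\}.
\end{equation}
Denote the minimizer by $f(x)$ and the residual by $r(x)=x-f(x)$. For a linear model, $N(x)^2$ is the residual sum of squares. With $\eta$ a vector of independent uniform signs, define
\[
\fa(\rho)=\left(\E[N(\rho\circ\eta)^2]\right)^{1/2},\qquad
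\fh(\rho)=\max_{I\ne\emptyset}\ \min\left\{N(\rho\circ x):x\in\R^I,\ \|x\|_1=|I|\right\}.
\]

The \emph{average discrepancy} $\fa$ is the model's lack of fit to a random pattern of effects. The number $\fa(\one)^2$ generalizes the residual degrees of freedom. It equals $n-p$ for a linear model of dimension $p$, and $\tr[(\Id+\mathbf{G})^{-1}]$ for the unit ball of a reproducing kernel Hilbert space with Gram matrix $\mathbf{G}$.

The \emph{relaxed hereditary discrepancy} $\fh$ is the lack of fit to the easiest pattern in the hardest subgroup. Jensen's inequality gives $\fh\le\fa$. Restricting $x$ to have entries $\pm1$ on $I$ gives the classical hereditary discrepancy \citep{lsv,dadush} of the vectors $\rho_ie_i$ in the seminorm $N$, where $e_i$ is the $i$th coordinate vector. This increases $\fh$ by a factor of at most $C\ell_n^{5/2}$ (Appendix~\ref{app:factor}). Finally, define the modulus
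\[
\fm(v)=\sup\left\{\ip{v}{\rho}:\rho\in[-1,1]^n,\ \fh(\rho)\le1\right\}.
\]
None of these quantities involves the outcomes.

\subsection{Estimators of the Residual Differential Variance}\label{sec:estimators}

Take $\delta=\kappa/6$. For weights $u\in\R^n$ with support $I$, define the cost
\[
\fc(u)=\sup\Big\{\sum_i|u_ix_i|:x\in\R^I,\ N(x)\le1\Big\}.
\]
Suppose it is finite. By the Hahn--Banach theorem, each $b\in\{-1,1\}^I$ has a vector of balancing weights $w(b)\in\R^n$ such that
\begin{equation}\label{eq:HB}
w_i(b)=u_ib_i\quad\text{for }i\in I,\qquad |\ip{w(b)}{x}|\le\fc(u)N(x)\quad\text{for all }x\in\R^n.
\end{equation}
We estimate $\ip{u}{\Delta}$ by
\[
\hat\Delta_u=\delta^{-1}\ip{w(B_I)}{Z}.
\]
Patients in $I$ are compared across levels of the synthetic modifier. The remaining patients are weighted so as to offset the contribution of every CATE in the model.

For general $v\ne0$, we show in Appendix~\ref{app:minimax} that there is a finite decomposition
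\begin{equation}\label{eq:decomp}
v=u^{0}+u^{1}+\dots+u^{k}\qquad\text{with}\qquad \|u^0\|_1+\sum_{j=1}^k\fc(u^{j})\le2\,\fm(v).
\end{equation}
Our estimator of $\ip{v}{\Delta}$ is $\hat\Delta(v)=\sum_{j=1}^k\hat\Delta_{u^j}$. Averaging over the synthetic signs removes the external randomness and cannot increase the mean squared error.

\subsection{Minimax Properties of the Estimators}

Let
\[
\mathcal{R}(v)=\inf_{\hat\theta}\ \sup_{P\in\mathcal{M}}\left(\E_P\big[(\hat\theta-\ip{v}{\Delta})^2\big]\right)^{1/2},
\]
where the infimum is over all estimators.

\begin{theorem}\label{thm:minimax}
\textbf{Minimax Error:} For every $n$, every effect model $K$, and every $v\in\R^n$,
\[
c\,\ell_n^{-3}\,\fm(v)\ \le\ \mathcal{R}(v)\ \le\ C\,\fm(v).
\]
The estimator $\hat\Delta(v)$ satisfies the upper bound.
\end{theorem}

The result is nonasymptotic and applies to the covariates actually observed. No worst case over designs is taken, and the estimator never estimates the CATE.

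The construction extends to observational studies. Let $\bar Q_i^d(a)=\E[(Y_i^{(a)})^d]$ for $d\in\{1,2\}$. Take working values $\tilde g_i\in[\kappa,1-\kappa]$ and $\tilde Q_i^d(a)\in[-1,1]$ that are fixed, or fitted on independent data on which we condition. With $\tilde\pi_i=A_i\tilde g_i+(1-A_i)(1-\tilde g_i)$, put
\[
\hat Y_i^d(a)=\frac{1\{A_i=a\}}{\tilde\pi_i}\big(Y_i^d-\tilde Q_i^d(a)\big)+\tilde Q_i^d(a).
\]
Replace \eqref{eq:ipw} by $\hat T_i=\hat Y_i^1(1)-\hat Y_i^1(0)$, $\hat S_i=\hat Y_i^1(1)+\hat Y_i^1(0)$, and $\hat H_i=\hat Y_i^2(1)-\hat Y_i^2(0)$.

\begin{corollary}\label{cor:dr}
\textbf{Double Robustness:} Let $\beta_i=|g_i-\tilde g_i|\max_{a,d}|\bar Q_i^d(a)-\tilde Q_i^d(a)|$. For every DGP in $\mathcal{M}$, the modified estimator has root mean squared error at most $C\,\fm(v)(1+\|\beta\|)$.
\end{corollary}

The RCT error bound is thus retained if either the propensity scores or the outcome regressions are correct. When $\fm(\one/n)=O(n^{-1/2})$, the error for the residual contrast is at most of order $n^{-1/2}$ plus the root mean square of the products $\beta_i$. The residual contrast therefore admits a double robust estimator, at the price of an effect model.

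Variances can be equal even though a modifier is missing, a cancellation noted by \citet{boileau}. The same estimator can target other differences between the outcome distributions.

\begin{corollary}\label{cor:cancel}
\textbf{Bounds on Unexplained Variation:} Prespecify functions $\psi_{i0},\psi_{i1}:[-1,1]\to[-4,4]$ with $\psi_{i0}(x)+\psi_{i1}(y)\le(y-x)^2$, and let
\[
\Gamma_i=\E[\psi_{i0}(Y_i^{(0)})]+\E[\psi_{i1}(Y_i^{(1)})]-\tau_i^2.
\]
Then $\Gamma_i\le\V[T_i]$, and $\ip{v}{\Gamma}$ can be estimated with root mean squared error at most $C\,\fm(v)$ over $\mathcal{M}$. For each DGP, some choice of the functions makes $\Gamma_i$ the smallest value of $\V[T_i]$ compatible with the two outcome distributions. That value is positive unless the distributions are translates.
\end{corollary}

\subsection{Detecting Missing Effect Modifiers}

The hereditary discrepancy also determines which profiles are detectable.

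\begin{theorem}\label{thm:detect}
\textbf{Detection with an Arbitrary Prognostic Function:} For every effect model and every $\rho\in[-1,1]^n$:
\begin{enumerate}
\item If $\fh(\rho)>0$, some test has Type-I error over $\mathcal{H}_0$ and Type-II error over $\mathcal{H}_1(\rho)$ at most $C/\fh(\rho)^2$.
\item Suppose $\|\rho\|_\infty\le c/\ell_n$ and $\fh(\rho)\le c/\ell_n^3$. For every test, the largest Type-I error over $\Hsh$ and the largest Type-II error over $\{P\in\mathcal{M}:\Delta=\rho\}$ sum to at least $1/2$.
\end{enumerate}
\end{theorem}

The lower bound uses prognostic functions chosen to obscure the directions that the effect model cannot fit. Once these are excluded, a simpler test is optimal. Regress $\rho\circ B$ on the effect model using \eqref{eq:N}, let $w=r(\rho\circ B)$ be the residual, and reject when
\begin{equation}\label{eq:test}
\ip{w}{Z}>N(\rho\circ B)+\frac{2}{\kappa}\sqrt{2\log(1/\alpha)}\;\|w\|.
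\end{equation}
This takes one convex program. The test is unchanged when $\rho$ is multiplied by a positive number, so the size of the alternative need not be known.

\begin{theorem}\label{thm:benign}
\textbf{Detection with a Benign Prognostic Function:} Fix $\alpha\in(0,1)$ and $L\ge1$, and let $\delta=\min\{\kappa/6,1/(8L)\}$. For every effect model and every $\rho\in[-1,1]^n$:
\begin{enumerate}
\item The test \eqref{eq:test} has level at most $\alpha$ over $\mathcal{H}_0$.
\item If $\fa(\rho)>0$, its power is at least $1-C'/\fa(\rho)^2$ at every DGP in $\mathcal{H}_1(\rho)$ satisfying
\begin{equation}\label{eq:benign}
N(\rho\circ s)\le L\,\fa(\rho).
\end{equation}
Here $C'$ depends only on $\alpha$, $\kappa$, and $L$.
\item If $\|\rho\|_\infty\le1/4$, there is a DGP with $\Delta=\rho$ and $s=\tau=0$ at which every test of level $\alpha$ over $\Hsh$ has power at most $\alpha+11\,\fa(\rho)$.
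\end{enumerate}
\end{theorem}

Condition \eqref{eq:benign} says that the prognostic function is, up to the factor $L$, no harder for the effect model to fit than random signs. It is needed only for power. Under it, the smallest detectable common residual variance difference is of order $1/\fa(\one)$, the inverse square root of the residual degrees of freedom. For constant profiles, the condition holds automatically when $\fa(\one)\ge2\sqrt n/L$.

\section{Examples}\label{sec:examples}

We evaluate the rates for a linear and a nonlinear model. Here $\asymp$ denotes equality up to factors depending at most on $\kappa$.

\begin{proposition}\label{prop:examples}
\textbf{Linear and Lipschitz Effect Models:}
\begin{enumerate}
\item Let $K$ be a linear space of dimension $p<n$ in which all patients have the same leverage. Then
\[
\fa(\one)=\sqrt{n-p},\qquad \fh(\one)\asymp\frac{n-p}{\sqrt n},\qquad \fm(\one/n)\asymp\min\Big\{1,\frac{\sqrt n}{n-p}\Big\}.
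\]
\item Let $n\ge2$, let $d$ be any metric on the covariates with diameter at most one, and let $K=\{y:|y_i-y_j|\le d(W_i,W_j)\text{ for all }i,j\}$. With $d_i=\min_{j\ne i}d(W_i,W_j)$,
\[
\mathcal{R}(\one/n)\asymp\fm(\one/n)\asymp n^{-1/2}+\frac1n\sum_i d_i .
\]
\end{enumerate}
\end{proposition}

In the first example, take $p=0.9n$ and equal allocation. The model has more parameters than either arm typically has patients, yet the residual contrast is estimable at rate $n^{-1/2}$. Now take $n-p\asymp n^{3/4}$. A common variance difference of order $n^{-3/8}$ is detectable under \eqref{eq:benign}. Without that condition, the boundary is $n^{-1/4}$ up to logarithms. Theorem~\ref{thm:benign} therefore fails if \eqref{eq:benign} is dropped.

The second example has no logarithmic gap. In any dimension, what is lost by not knowing a Lipschitz CATE is the average distance from a patient to the most similar other patient.

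\section{Discussion}\label{sec:discussion}

We have shown that residual differential variances are subgroup effects for a synthetic modifier. For bounded outcomes in RCTs, we have determined their minimax estimation error under every symmetric convex effect model, up to a logarithmic factor. Evidence that modifiers are missing does not require learning the effects of those that were measured.

The question has a long history. \citet{cox} related equal variances to the absence of interaction. \citet{ding16} gave finite-sample tests of $\Hsh$ for a linear effect model by maximizing a randomization $p$-value over a confidence region, and \citet{ding19} bounded the variation that such a model leaves unexplained. These are the closest predecessors of our tests. Recent procedures test whether the effect or the CATE is constant \citep{guo,lu,yu}. Minimax rates for related variance and covariance functionals are known under smoothness assumptions \citep{wang,robins} and in linear models \citep{kong}, and \citet{shah} showed that conditional independence is untestable without restrictions. For \emph{linear} functionals of a Gaussian mean, \citet{donoho} expressed the minimax error over any convex class through a modulus of continuity. Theorem~\ref{thm:minimax} is a result of that generality for a nonlinear functional with an unrestricted nuisance parameter.

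Several of our tools are borrowed. The identity $\Delta_i=\Cov(S_i,T_i)$ underlies the paired variance test of \citet{pitman}, where both outcomes are observed. Our use of external randomness resembles randomized response \citep{warner} and data fission \citep{leiner}. The penalized regression residuals in \eqref{eq:test} are the bias-aware weights of \citet{armstrong}, and their analysis uses a discrete analogue of the second-order Stein formula \citep{bellec}. Corollary~\ref{cor:cancel} uses the dual bounds of \citet{ji}. The proof of Lemma~\ref{lem:factor} follows the factorization argument of \citet{dadush}, with a shattering argument in place of their volume bound. Hereditary discrepancy also governs the error of differentially private queries \citep{nikolov}, and discrepancy theory has been used to design experiments \citep{harshaw}. We are not aware of an earlier use of it to characterize inference about heterogeneity.

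The results have limitations. The effect model must be correct, and a rejection may otherwise reflect its failure. Noise added by the treatment leaves the same trace as a missing modifier. The synthetic modifier is generated after the outcome, so it cannot guide a new patient's treatment. Our lower bounds concern guarantees that hold conditionally on the covariates; smaller errors may be possible when guarantees are required only on average over them. The constants are conservative, and we have not studied the procedures numerically.

Three problems remain open: reducing the factor $\ell_n^3$, computing the estimator of Section~\ref{sec:estimators} efficiently for general models, and finding the optimal dependence on the nuisance errors in observational studies.

\appendix
\section{Proofs}

\subsection{Preliminaries}

The function $N^2/2$ is the Moreau envelope of the closed convex function $\|\cdot\|_K^2/2$. It is therefore convex and differentiable, with gradient $r$, and $r$ is firmly nonexpansive:
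\begin{equation}\label{eq:firm}
\|r(x)-r(y)\|^2\le\ip{r(x)-r(y)}{x-y}.
\end{equation}
Since $N^2$ is also even and homogeneous of degree two, $N$ is a seminorm. By definition, $N\le1$ on $K$ and
\[
\max\{\|r(x)\|,\|f(x)\|_K\}\le N(x)\le\|x\|.
\]
Euler's identity and differentiation of $N(x+ty)^2\le(N(x)+tN(y))^2$ at $t=0^+$ give
\begin{equation}\label{eq:euler}
\ip{r(x)}{x}=N(x)^2,\qquad|\ip{r(x)}{y}|\le N(x)N(y).
\end{equation}

In the lower bounds, $\zeta$ has independent entries with density $4\cos^2(2\pi y)$ on $[-1/4,1/4]$. The square root of this density is absolutely continuous on $\R$, and its derivative has $L^2$ norm $2\pi$. A shift by $t$ thus moves the square root by at most $2\pi|t|$ in $L^2$. Squared Hellinger distance is subadditive over products, so the total variation distance satisfies
\begin{equation}\label{eq:shift}
\mathrm{TV}(\zeta+x,\ \zeta+y)\le2\pi\|x-y\|.
\end{equation}

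\subsection{Theorem~\ref{thm:synthetic}}

\begin{proof}
Given the assignment and the potential outcomes, $B_i=b$ has probability $(1+\delta b\hat S_i)/2$. Hence
\begin{equation}\label{eq:key}
\E\big[Z_i1\{B_i=b\}\mid A_i,Y_i^{(0)},Y_i^{(1)}\big]=(\hat T_i+\delta b\hat H_i)/2.
\end{equation}
Averaging over $A_i$ turns the probability into $(1+\delta bS_i)/2$ and \eqref{eq:key} into $T_i(1+\delta bS_i)/2$. This proves the two conditional mean identities. The displayed formula follows from $\E[S_iT_i]=s_i\tau_i+\Delta_i$. With $t=\delta B_iY_i\ge-\kappa/2$, we have $|Z_i|\le(1+t)/(\pi_i+t)$. This is decreasing in $t$ and so is at most $2/\kappa$.

For the second statement, the uniform distributions on $\{(x,y),(x',y')\}$ and $\{(x,y'),(x',y)\}$ have the same marginals. Equality of $\E[q]$ under them gives $q(x,y)=q_0(x)+q_1(y)$ for some $q_0,q_1$. Equality of $\E[qT]$ then gives
\[
(y-y')\big(q_0(x)-q_0(x')\big)=(x-x')\big(q_1(y)-q_1(y')\big).
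\]
All difference quotients of $q_0$ and $q_1$ therefore equal one constant.
\end{proof}

\subsection{A Factorization Lemma}\label{app:factor}

Let $G$ be a standard Gaussian vector in $\R^n$. We use three published results.

\emph{Pisier's inequality} \citep[Chapters 2 and 3]{pisier}. For any norm $\|\cdot\|_\diamond$ on $\R^n$ with dual norm $\|\cdot\|_*$, and any $n\times n$ matrix $\Phi$,
\[
(\E\|\Phi G\|_*^2)^{1/2}\le C\ell_n\sup\big\{\tr(\Phi^\top U):\E\|UG\|_\diamond^2\le1\big\}.
\]

\emph{Restricted invertibility} \citep{spielman}. Suppose $\sum_{j=1}^my_jy_j^\top=\Id$, and let $\Lambda$ have operator norm at most one and squared Frobenius norm $F$. There is a set $J$ with $|J|\ge\lfloor F/4\rfloor$ such that $\|\sum_{j\in J}a_j\Lambda y_j\|^2\ge\frac{F}{4m}\sum_{j\in J}a_j^2$ for all real $a_j$.

\emph{The Sauer--Shelah lemma}, in the following form. If a set contains more than half of $\{-1,1\}^I$, its restriction to some $J\subseteq I$ with $|J|\ge|I|/2$ is all of $\{-1,1\}^J$.

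\begin{lemma}\label{lem:RI}
Let $\Lambda$ be as above with $F>0$, and give its columns positive weights $D_i$ summing to one. There is a nonempty set $I$ of columns with $|I|\ge F/8$ such that $\|\Lambda z\|^2\ge\frac F8\sum_iD_iz_i^2$ for all $z\in\R^I$.
\end{lemma}

\begin{proof}
If $F<4$, take a single column with $\|\Lambda e_i\|^2\ge FD_i$. Otherwise let $k$ be the number of columns, and apply restricted invertibility to $m_i=\lceil kD_i\rceil$ copies of each vector $e_i/\sqrt{m_i}$. The selected vectors are linearly independent, so at most one copy of each is selected. Since $m=\sum_im_i\le2k$, we have $m_i/m\ge D_i/2$. Finally, $\lfloor F/4\rfloor\ge F/8$.
\end{proof}

\begin{lemma}\label{lem:factor}
If $\fh(\rho)\le h$ with $h>0$, there is a positive definite matrix $\Sigma$ with all $\Sigma_{ii}\le1$ such that
\[
\E\big[N(\rho\circ\Sigma^{-1/2}G)\big]\le C\ell_n^{5/2}h.
\]
\end{lemma}

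\begin{proof}
Define the norm $\|x\|_\diamond=N(\rho\circ x)/h+\|x\|_1/n$. By assumption,
\begin{equation}\label{eq:hyp}
\text{every nonempty $J$ has some $x\in\R^J$ with $\|x\|_1=|J|$ and $\|x\|_\diamond\le2$.}
\end{equation}

\emph{Step 1: optimality conditions.} The function $\lambda(U)=(\E\|UG\|_\diamond^2)^{1/2}$ is a norm on $n\times n$ matrices. Minimize it over the invertible $U$ for which $\Sigma=(UU^\top)^{-1}$ has all diagonal entries at most one. The constraint bounds $U^{-1}$, so the feasible set is closed and a minimizer $U$ exists. Write $\lambda_0=\lambda(U)>0$. As $UG$ and $\Sigma^{-1/2}G$ have the same distribution, it suffices to show that $\lambda_0\le C\ell_n^{5/2}$.

The gradient of $\Sigma_{ii}$ with respect to $U$ is $-2\Sigma e_ie_i^\top\Sigma U$, and every constraint has strictly negative derivative in the direction $U$. The Karush--Kuhn--Tucker conditions therefore hold. They give a nonnegative diagonal matrix $D$, with $D_{ii}=0$ unless $\Sigma_{ii}=1$, such that $\lambda_0\Phi$ is a subgradient of $\lambda$ at $U$, where $\Phi=\Sigma D\Sigma U$. Because $\lambda$ is a norm,
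\[
\tr(\Phi^\top U')\le\lambda(U')/\lambda_0\quad\text{for all }U',\qquad 1=\tr(\Phi^\top U)=\tr(D\Sigma)=\tr D.
\]
Pisier's inequality yields $\E\|\Phi G\|_*\le C\ell_n/\lambda_0$.

\emph{Step 2: a set of coordinates on which $\Phi G$ is spread out.} The matrix $M=D^{1/2}\Sigma D^{1/2}$ has trace one, and $D^{1/2}\Phi\Phi^\top D^{1/2}=M^3$. Let $\mu_1\ge\dots\ge\mu_n$ be its eigenvalues. Since $\sum_{k\le n}1/k\le\ell_n$, some $k$ has $k\mu_k\ge1/\ell_n$. Let $\Pi$ project onto the first $k$ eigenvectors, so that $M^3\succeq\mu_k^3\Pi$. The columns of $\Pi$ with $D_{ii}=0$ vanish. Apply Lemma~\ref{lem:RI} to the others, with $F=k$. We obtain $I$ with $|I|\ge k/8$ such that, for $x\in\R^I$ and $z=D^{-1/2}x\in\R^I$,
\[
x^\top\Phi\Phi^\top x=z^\top M^3z\ge\mu_k^3\|\Pi z\|^2\ge t^2\|x\|^2,\qquad t^2=k\mu_k^3/8.
\]

\emph{Step 3: shattering.} Let $\|y\|_I=\sup\{\ip{y}{x}:x\in\R^I,\|x\|_\diamond\le1\}$. This depends only on $y_I$ and is at most $\|y\|_*$. By Step 2, $(\Phi G)_I$ is distributed as $tG_I$ plus an independent centered vector. Two applications of Jensen's inequality give
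\[
\E\|\eta\|_I\le\sqrt{\pi/2}\;\E\|G\|_I\le\frac{\sqrt{\pi/2}}{t}\,\E\|\Phi G\|_I\le\frac{C\ell_n}{t\lambda_0}.
\]
At least two thirds of the sign vectors on $I$ thus satisfy $\|\eta\|_I\le3C\ell_n/(t\lambda_0)$. By the Sauer--Shelah lemma, they realize all sign patterns on some $J\subseteq I$ with $|J|\ge k/16$. Take $x$ from \eqref{eq:hyp}, and one of these sign vectors that agrees with the signs of $x$. Then
\[
k/16\le|J|=\ip{\eta}{x}\le6C\ell_n/(t\lambda_0).
\]
Since $(kt)^2=(k\mu_k)^3/8\ge\ell_n^{-3}/8$, the result follows.
\end{proof}

The comparison with classical hereditary discrepancy, which is not used below, follows from the theorem of \citet{banaszczyk}. It states that vectors of length at most one have a signed sum in $5\mathcal{K}$ whenever the closed convex set $\mathcal{K}$ has Gaussian measure at least $1/2$. Apply it to $\Sigma^{1/2}e_i$, $i\in I$, and $\mathcal{K}=\{z:N(\rho\circ\Sigma^{-1/2}z)\le2C\ell_n^{5/2}h\}$.

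\subsection{Error of the Estimator $\hat\Delta_u$}

\begin{lemma}\label{lem:block}
Let $\hat T_i,\hat S_i,\hat H_i$ be any functions of $(A_i,Y_i)$ with $|\hat T_i|,|\hat S_i|\le3/\kappa$ and $|\hat H_i|\le4/\kappa$. Construct $(B_i,Z_i)$ from them with $\delta=\kappa/6$. Put $t_i=\E[\hat T_i]$ and $\Gamma_i=\E[\hat H_i]-\E[\hat S_i]\E[\hat T_i]$. If $\fc(u)<\infty$, then $\|u\|\le\fc(u)$ and
\[
\big(\E[(\hat\Delta_u-\ip{u}{\Gamma})^2]\big)^{1/2}\le C\,\fc(u)\,(1+N(t)).
\]
\end{lemma}

\begin{proof}
The denominator in \eqref{eq:Z} is at least $1/2$, so $|Z_i|\le7/\kappa$. By \eqref{eq:key}, $\E[Z_i]=t_i$ and $\Cov(B_i,Z_i)=\delta\Gamma_i$. Let $I$ be the support of $u$, $w=w(B_I)$, and $\bar Z=Z-t$. Taking $x=w$ in \eqref{eq:HB} shows that $\|u\|\le\|w\|\le\fc(u)$. Now
\[
\delta\big(\hat\Delta_u-\ip{u}{\Gamma}\big)=\ip{w}{t}+\sum_{i\in I}u_i\big(B_i\bar Z_i-\delta\Gamma_i\big)+\sum_{j\notin I}w_j\bar Z_j.
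\]
The first term is at most $\fc(u)N(t)$ in absolute value. The second is a sum of independent centered variables. So is the third, given $B_I$. Each sum has root mean square at most $7\fc(u)/\kappa$.
\end{proof}

For the choice \eqref{eq:ipw}, we have $\Gamma=\Delta$ and $N(t)=N(\tau)\le1$.

We also record the link between $\fc$ and $\fh$. Let $h_I(\rho)$ be the inner minimum in the definition of $\fh(\rho)$. It is zero if $\rho_i=0$ for some $i\in I$. Otherwise, define $u^{I}\in\R^I$ by $u^I_i=1/(|I|\rho_i)$. Substituting $\rho\circ x$ for $x$ in the definition of $\fc$ gives
\begin{equation}\label{eq:link}
\ip{u^I}{\rho}=1,\qquad\fc(u^I)=1/h_I(\rho).
\end{equation}

\subsection{Theorem~\ref{thm:detect}}

\begin{proof}
For the first statement, choose $I$ with $h_I(\rho)=\fh(\rho)$ and reject when $\hat\Delta_{u^I}>1/2$. The target $\ip{u^I}{\Delta}$ is zero under $\mathcal{H}_0$ and at least one under $\mathcal{H}_1(\rho)$. Lemma~\ref{lem:block}, \eqref{eq:link}, and Chebyshev's inequality give the error bounds.

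For the second, we construct priors on the two hypotheses whose mixtures are within $1/2$ in total variation. Take $\Sigma$ from Lemma~\ref{lem:factor} with $h=c/\ell_n^3$, and put $\Xi=\Sigma+\Id$. Then $\Xi_{ii}\le2$, $\Xi^{-1}\preceq\Id$, and $\Xi^{-1}\preceq\Sigma^{-1}$. Let $b=6\sqrt{\ell_n}$, and let $\sigma^2\ge1/2$ be the variance of a standard normal variable clipped to $[-b,b]$. Set
\[
\gamma=\frac1{8b},\qquad\epsilon=\frac{\rho}{4\gamma\sigma^2}.
\]
Let $F\sim\mathcal{N}(0,\Xi^{-1})$. If $c$ is a small enough absolute constant, the assumptions on $\rho$ and Jensen's inequality give
\begin{equation}\label{eq:small}
\|\epsilon\|_\infty\le\gamma,\qquad\E[N(\epsilon\circ F)]\le4b\,\E[N(\rho\circ\Sigma^{-1/2}G)]\le1/60.
\end{equation}

\emph{Step 1: two ideal experiments with the same observed distribution.} Let $M\sim\mathcal{N}(0,\Sigma)$ and $X\sim\mathcal{N}(0,\Xi)$, and let $V$ and $V'$ be standard Gaussian vectors. Take these, $F$, $\zeta$, and $A$ to be independent. Consider the potential outcome vectors
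\begin{align}
Y^{(a)}&=\gamma(M+V)+(2a-1)\,\epsilon\circ V+(2a-1)\,\epsilon\circ F+\zeta,\label{eq:alt}\\
Y^{(a)}&=\gamma X+\epsilon\circ V'+(2a-1)\,\epsilon\circ\Xi^{-1}X+\zeta.\label{eq:null}
\end{align}
In \eqref{eq:alt}, put $X^*=M+V\sim\mathcal{N}(0,\Xi)$. The vector $V-\Xi^{-1}X^*$ is independent of $X^*$ and has covariance $\Id-\Xi^{-1}$. Hence $V^*=V-\Xi^{-1}X^*+F$ is standard Gaussian and independent of $X^*$. With $\xi_i=2A_i-1$, the observed vector under \eqref{eq:alt} is
\[
\gamma X^*+\epsilon\circ(\xi\circ V^*)+\xi\circ\epsilon\circ\Xi^{-1}X^*+\zeta.
\]
Given $(A,X^*,\zeta)$, the vector $\xi\circ V^*$ is standard Gaussian. Thus $(A,Y)$ has the same distribution under \eqref{eq:alt} and \eqref{eq:null}.

\emph{Step 2: moving the experiments into $\mathcal{M}$.} We make three changes.
\begin{enumerate}
\item[(i)] Replace $\epsilon\circ F$ by $f(\epsilon\circ F)$ in \eqref{eq:alt}, and $\epsilon\circ\Xi^{-1}X$ by $f(\epsilon\circ\Xi^{-1}X)$ in \eqref{eq:null}.
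\item[(ii)] Clip the entries of $V$ and $V'$ to $[-b,b]$.
\item[(iii)] Condition $(M,F)$ on the event that $\|M\|_\infty,\|F\|_\infty\le b$ and $N(\epsilon\circ F)\le1/8$. Condition $X$ on the event that $\|X\|_\infty,\|\Xi^{-1}X\|_\infty\le b$ and $N(\epsilon\circ\Xi^{-1}X)\le1/8$.
\end{enumerate}
Note that $\Xi^{-1}X$ is distributed as $F$. Applying \eqref{eq:shift} given everything except $\zeta$, change (i) moves each experiment by at most $2\pi/60$ in total variation. By \eqref{eq:small}, each condition on $N$ fails with probability at most $8/60$. The six Gaussian vectors that are clipped or bounded have entries of variance at most two, and together contribute at most $12ne^{-b^2/4}<0.002$. The modified experiments are therefore within $2(2\pi+8)/60+0.002<1/2$ of each other.

\emph{Step 3: the hypotheses hold.} After these changes, each fitted vector $f$ has $\|f\|_K\le1/8$ and $\|f\|_\infty\le\gamma b+1/8=1/4$. Every potential outcome is thus at most $3\gamma b+1/4+1/4<1$ in absolute value.

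Regard $X$ as the parameter of the second experiment. Given $X$, patients are independent and $T=2f(\epsilon\circ\Xi^{-1}X)$ is a fixed element of $K$. The DGP lies in $\Hsh$.

Regard $(M,F)$ as the parameter of the first. Given $(M,F)$, patients are independent, $\tau=2f(\epsilon\circ F)\in K$, and
\[
\Delta_i=\big[(\gamma+\epsilon_i)^2-(\gamma-\epsilon_i)^2\big]\sigma^2=\rho_i.
\]
The average errors of any test under the two priors sum to at least $1-\mathrm{TV}\ge1/2$.
\end{proof}

\subsection{Theorem~\ref{thm:minimax} and Its Corollaries}\label{app:minimax}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $\mathfrak{s}(v)$ be the infimum of $\|u^0\|_1+\sum_{j\ge1}\fc(u^j)$ over finite decompositions $v=\sum_{j\ge0}u^j$. This is a seminorm, bounded by both $\|\cdot\|_1$ and $\fc$. Fix $v\ne0$. By the Hahn--Banach theorem, some $\rho\in\R^n$ has $\ip{v}{\rho}=\mathfrak{s}(v)$ and $|\ip{u}{\rho}|\le\mathfrak{s}(u)$ for all $u$.

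Taking $u=e_i$ gives $|\rho_i|\le1$. Taking $u=u^I$, for $I$ within the support of $\rho$, gives $h_I(\rho)\le1$ by \eqref{eq:link}. Thus $\fh(\rho)\le1$ and $\mathfrak{s}(v)\le\fm(v)$. Also $\fm(v)>0$, since $\fh(\rho)\le\|\rho\|$ for every $\rho$. A decomposition \eqref{eq:decomp} therefore exists. The upper bound follows from Lemma~\ref{lem:block}, the triangle inequality, and $|\ip{u^0}{\Delta}|\le\|u^0\|_1$.

For the lower bound, take $\rho\in[-1,1]^n$ with $\fh(\rho)\le1$ and $\ip{v}{\rho}>0$. The profile $\rho'=c\rho/\ell_n^3$ satisfies the conditions of Theorem~\ref{thm:detect}(2). Suppose an estimator has root mean squared error at most $R$ over $\mathcal{M}$. Comparing it with $\ip{v}{\rho'}/2$ gives a test whose errors sum to at most $8R^2/\ip{v}{\rho'}^2$. Hence $R\ge\ip{v}{\rho'}/4$. Now take the supremum over $\rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dr}]
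The three modified variables are bounded by $2/\kappa+2\le3/\kappa$. The bias of $\hat Y_i^d(1)$ is $(g_i/\tilde g_i-1)(\bar Q_i^d(1)-\tilde Q_i^d(1))$, and similarly for $a=0$. Each bias is at most $\beta_i/\kappa$ in absolute value. In Lemma~\ref{lem:block}, we thus have $|t_i-\tau_i|\le C\beta_i$ and $|\Gamma_i-\Delta_i|\le C\beta_i$. It follows that $N(t)\le1+C\|\beta\|$ and $|\ip{u}{\Gamma-\Delta}|\le C\fc(u)\|\beta\|$. Sum over the decomposition \eqref{eq:decomp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cancel}]
The inequality $\Gamma_i\le\V[T_i]$ follows by taking expectations. Apply Lemma~\ref{lem:block} with $\hat T_i$ from \eqref{eq:ipw}, $\hat S_i=\hat T_i$, and $\hat H_i=\psi_{iA_i}(Y_i)/\pi_i$. Sum over \eqref{eq:decomp}, using $|\Gamma_i|\le12$ for the term $u^0$. The last assertions are Kantorovich duality for the cost $(y-x)^2$ on $[-1,1]^2$. This cost is continuous with values in $[0,4]$, so optimal couplings exist and optimal potentials can be taken bounded by $4$.
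\end{proof}

\subsection{Theorem~\ref{thm:benign}}

For a function $\phi$ of a sign vector, let $\partial_i\phi$ be half the difference between its values with the $i$th sign set to $1$ and to $-1$.

\begin{lemma}\label{lem:stein}
Let $(B_i,X_i)$ be independent pairs with $B_i\in\{-1,1\}$, $\E[X_i]=0$, and $|X_i|\le b$. For any $w=w(B)\in\R^n$, the variable $R=\ip{w}{X}-\sum_i\E[B_iX_i]\,\partial_iw_i$ has mean zero and
\[
\E[R^2]\le b^2\,\E\Big[\|w\|^2+\sum_j\|\partial_jw\|^2\Big].
\]
\end{lemma}

\begin{proof}
Let $\E_i$ integrate over the $i$th pair, and write $\bar B_i=B_i-\E[B_i]$. Since $w_i$ is affine in $B_i$, we have $R=\sum_iR_i$ with $R_i=w_iX_i-\E_i[w_iX_i]$. Thus $\E_iR_i=0$ and $\E[R_i^2]\le b^2\E[w_i^2]$.

For $j\ne i$, $R_i$ depends on the $j$th pair only through $B_j$, so $R_i=\E_jR_i+\bar B_j\partial_jR_i$. Using first $\E_jR_j=0$ and then $\E_i\partial_jR_i=0$,
\[
\E[R_iR_j]=\E\big[(\bar B_j\partial_jR_i)(\bar B_i\partial_iR_j)\big]\le\tfrac12\E[(\partial_jR_i)^2]+\tfrac12\E[(\partial_iR_j)^2].
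\]
The inequality uses the independence of $B_j$ and $\partial_jR_i$, and $\V[B_j]\le1$. Finally, $\partial_jR_i=X_i\partial_jw_i-\E_i[X_i\partial_jw_i]$ has second moment at most $b^2\E[(\partial_jw_i)^2]$. Sum over $i$ and $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:benign}]
Write $\fa=\fa(\rho)$ and $N_B=N(\rho\circ B)$. By \eqref{eq:euler}, $|\ip{w}{\tau}|\le N_B$. Also $\|w\|\le N_B$.

\emph{Level.} Under $\mathcal{H}_0$, Theorem~\ref{thm:synthetic} shows that, given $B$, the $Z_i$ are independent with means $\tau_i$ and values in $[-2/\kappa,2/\kappa]$. Apply Hoeffding's inequality to $\ip{w}{Z-\tau}$ given $B$.

\emph{Power.} Here constants may depend on $\alpha$, $\kappa$, and $L$. We may assume that $\fa$ exceeds a large constant, since the claim is otherwise vacuous. Let $m=\E[B]=\delta s$, so that $|m_i|\le1/2$ and $N(\rho\circ m)\le\fa/8$.

A centered variable in an interval is dominated in the convex order by the centered variable on the interval's endpoints. Hence $B_i-m_i$ lies between $\eta_i/2$ and $3\eta_i/2$ in that order. The root mean square of $N(\rho\circ(B-m))$ therefore lies in $[\fa/2,3\fa/2]$, and that of $N_B$ lies in $[3\fa/8,13\fa/8]$.

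The map $x\mapsto N(\rho\circ x)$ is convex and $1$-Lipschitz. Changing $B_i$ lowers it by at most twice the absolute $i$th entry of a subgradient at $B$, so the Efron--Stein inequality gives $\V[N_B]\le4$. With probability at least $1-C/\fa^2$, we then have $\fa/4\le N_B\le2\fa$ and, by \eqref{eq:euler},
\begin{equation}\label{eq:signal}
\ip{w}{\rho\circ(B-m)}\ge N_B(N_B-\fa/8)\ge\fa^2/32.
\end{equation}

Put $\omega_i=\rho_i\partial_iw_i$. By \eqref{eq:firm}, $\|\partial_iw\|^2\le\omega_i$. Lemma~\ref{lem:stein} with $X=\rho\circ(B-m)$ gives
\[
\sum_i(1-m_i^2)\,\omega_i=\ip{w}{\rho\circ(B-m)}-R',\qquad\E[R']=0.
\]
Taking expectations and using \eqref{eq:euler} and the Cauchy--Schwarz inequality, $\E[\sum_i\omega_i]\le\frac43\cdot\frac{13}8\cdot\frac32\,\fa^2$. The bound in Lemma~\ref{lem:stein} is therefore at most $Cb^2\fa^2$. In particular $\E[R'^2]\le C\fa^2$. Together with \eqref{eq:signal}, this gives $\sum_i\omega_i\ge\fa^2/64$ with probability at least $1-C/\fa^2$.

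Now apply Lemma~\ref{lem:stein} with $X=Z-\tau$, for which $\E[B_iX_i]=\delta\Delta_i$. Under $\mathcal{H}_1(\rho)$ we have $\Delta_i\partial_iw_i\ge\omega_i$: either $\Delta_i/\rho_i\ge1$, or $\rho_i=0$ and both sides vanish. Thus
\[
\ip{w}{Z}\ge\delta\sum_i\omega_i-N_B-|R|,\qquad\E[R^2]\le C\fa^2.
\]
With probability at least $1-C/\fa^2$, the statistic is at least $\delta\fa^2/128-2\fa$ and the threshold in \eqref{eq:test} is at most $C\fa$. The test then rejects.

\emph{Lower bound.} Let $Y^{(a)}=\eta/4+(2a-1)\,\rho\circ\eta+\zeta$. This DGP has $s=\tau=0$ and $\Delta=\rho$. Fix a value of $\eta$ with $N(\rho\circ\eta)\le1/4$, and replace $\rho\circ\eta$ by $f=f(\rho\circ\eta)$. Since $2f\in K$ and $\|f\|_\infty\le1/2$, the resulting DGP lies in $\Hsh$. By \eqref{eq:shift}, the original rejection probability given $\eta$ is at most $\alpha+2\pi N(\rho\circ\eta)$. The other values of $\eta$ have probability at most $4\fa$. The power is thus at most $\alpha+(2\pi+4)\fa$.
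\end{proof}

\subsection{Proposition~\ref{prop:examples}}

\begin{proof}
\emph{Linear models.} Let $\nu=n-p$, and let $\Pi$ project onto $K^\perp$. Then $N(x)=\|\Pi x\|$, $\Pi_{ii}=\nu/n$, and $\fa(\one)^2=\tr\Pi=\nu$. If $|I|>\nu$, then $\Pi$ annihilates a nonzero vector of $\R^I$. If $|I|\le\nu$, random signs $x$ on $I$ have $\E[N(x)^2]=|I|\nu/n\le\nu^2/n$. Hence $\fh(\one)\le\nu/\sqrt n$, and $\fm(\one/n)\ge\min\{1,\sqrt n/\nu\}$.

Conversely, let $\rho_{(k)}$ be the $k$th largest absolute entry of a profile $\rho$. Since $\sum_{k\le n}k^{-1/2}\le2\sqrt n$, some $k$ has $\sqrt k\,\rho_{(k)}\ge\|\rho\|_1/(2\sqrt n)$. Apply Lemma~\ref{lem:RI}, with equal weights, to the columns of $\Pi$ indexed by the $k$ largest absolute entries. We obtain $I$ with $|I|\ge k\nu/(8n)$ and $\|\Pi z\|^2\ge\nu\|z\|^2/(8n)$ on $\R^I$. As $\|x\|_1=|I|$ implies $\|x\|^2\ge|I|$ on $\R^I$,
\[
\fh(\rho)\ge\frac{\nu\sqrt k\,\rho_{(k)}}{8n}\ge\frac{\nu\,\|\rho\|_1}{16\,n^{3/2}}.
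\]
This gives the remaining two inequalities.

\emph{Lipschitz models.} The profiles $\rho_i=n^{-1/2}$ and $\rho_i=d_i/2$ both have $\fh(\rho)\le\fa(\rho)\le1$. For the second, this is because $\rho\circ\eta\in K$ for all signs. The lower bound on $\fm(\one/n)$ follows. So does that on $\mathcal{R}(\one/n)$, by applying Theorem~\ref{thm:benign}(3) to $\rho/22$ and converting estimators to tests as in Appendix~\ref{app:minimax}.

For the upper bound, join each patient to a nearest neighbor. Traverse a spanning tree of each component twice, skipping repeated vertices. This gives a permutation $i\mapsto i'$ without fixed points whose lengths $l_i=d(W_i,W_{i'})$ satisfy $\sum_il_i\le2\sum_id_i$. Color the patients with three colors so that $i$ and $i'$ always differ.

Let $\fh(\rho)\le1$. Among the patients of one color with $|\rho_i|>2l_i$, let $I$ contain the $k$ with the largest $|\rho_i|$, and let $t$ be the smallest of these values. Choose $x\in\R^I$ with $\|x\|_1=k$ and $N(\rho\circ x)\le1$. Then $\rho\circ x=f+r$ with $f\in K$ and $\|r\|\le1$. For $i\in I$ we have $x_{i'}=0$, so $|\rho_ix_i|\le l_i+|r_i|+|r_{i'}|$. The $2k$ indices $i,i'$ are distinct. Dividing by $|\rho_i|$ and summing gives $k\le k/2+\sqrt{2k}/t$, that is, $t\le\sqrt{8/k}$. Summing over $k$ and the three colors yields $\|\rho\|_1\le4\sum_id_i+C\sqrt n$. This bounds $\fm(\one/n)$, and Theorem~\ref{thm:minimax} then bounds $\mathcal{R}(\one/n)$.
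\end{proof}

\end{document}
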